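# Optimal Aggregation under Heterogeneous Quantization Is Determined by the Distortion-Rate Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clients in federated learning differ in how many bits they can upload. We determine the smallest error with which their updates can be aggregated, up to universal constant factors, for every update distribution with a finite fourth moment and every profile of average bit budgets. The answer is an explicit function of the budgets and of Shannon's distortion-rate function. The lower bound covers all interactive protocols and is tight once the number of samples is polynomial in the dimension and the kurtosis. The upper bound is attained by FEDLQ, which gives all clients one layered code and attaches weights to layers. An adaptive version needs no knowledge of the distribution and is asymptotically optimal, up to a universal constant, on every instance of regular strongly convex learning. We also determine the cost of attaching weights to clients. With the best unbiased quantizers and the best fixed weights, it is a factor of order $\sqrt{b_{\max}/b_{\min}}$ in the worst case, where $b_{\max}$ and $b_{\min}$ are the extreme budgets.**

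## I. INTRODUCTION

A federated learning server receives precise updates from some devices and crude ones from others. Shen and Chen [1] asked how it should combine them. Their algorithm FEDHQ averages unbiased quantized updates with weights proportional to $1/(1+q_i)$, where $q_i$ is the relative quantization error of client $i$. These weights minimize an upper bound within one family of algorithms. This leaves open how accurate a given mix of devices can be, and whether a weighted average is the right way to use it.

Existing lower bounds address worst cases or particular models. They cover worst-case vectors [2], parametric families [3], and isotropic Gaussian data with unequal budgets [4]. Distribution-dependent rates are known for discrete distribution estimation with equal budgets [5]. Rate-distortion theory has been applied to aggregation under a Gaussian model [6] and used to guide compressor design [7]. To our knowledge, no earlier work gives an explicit optimal rate for arbitrary distributions and unequal budgets.

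In this paper we give such a rate. Let $D(r)$ be the distortion-rate function of an update, so that $\lambda_j=D(j-1)-D(j)$ is the error removed by its $j$-th bit. We prove that the optimal aggregation error has the order of

$$\Psi=\min\sum_{j\ge1}\frac{\lambda_j}{N_j}.$$

Here $N_j$ is the expected number of clients that send a $j$-th bit, and the minimum is over the allocations that the budgets allow. No logarithmic or dimension-dependent factor is lost, and the minimum has a closed form. One consequence is that coarse and fine clients complement each other. Their joint value can exceed the sum of their separate values by a polynomial factor, which weighted averaging forfeits.

The algorithm combines known ideas: successive refinement [8], randomized multilevel Monte Carlo [9], and averaging each component over the clients that hold it [10]. Multilevel compression was used in [11] to make each client unbiased. Here only the aggregate is unbiased.

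The main work is the converse. Liu [12] showed that the Gaussian width of a distribution is comparable to a rate-distortion integral, and Zadik [13] gave a Bayesian proof of the majorizing measure theorem, whose argument we adapt in Lemma 2. Unequal budgets require more than a single width. We construct one perturbation of the distribution that is hard to detect at every bit rate simultaneously. We then convert it into a risk bound through Fisher information, as in [3].

## II. THE FEDLQ ALGORITHM

This section fixes the communication model, defines $\Psi$, and describes the algorithm.

### A. Preliminaries

There are $n$ clients and $T$ rounds. In each round, client $i$ is represented by a new device holding one independent sample from an unknown distribution. This models cross-device learning and stateless clients. A sample may be a device's entire dataset.

A *protocol* uses a public random seed and a blackboard. The seed and the bits written so far determine which of the $nT$ devices writes the next bit, or whether to stop. Each bit may depend on the writer's sample, its private randomness, the seed and the board. The output $\hat x$ depends on the seed and the final board.

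Client $i$ has an integer *budget* $b_i\ge1$: its $T$ devices together may write at most $b_iT$ bits in expectation. Adaptive weights, biased quantizers and piggybacked error reports are all allowed, provided their bits are counted.

In the *aggregation* problem the sample is a vector in $\mathbb R^d$, and the server estimates its mean. To measure the difficulty of one particular distribution $P$, put

$$\mathcal B_\epsilon(P)=\{P':|dP'/dP-1|\le\epsilon\},\qquad \mathcal R_T(P)=\inf\sup_{P'\in\mathcal B_{1/2}(P)}\mathbb E\|\hat x-\mathbb E_{P'}X\|^2 .$$

The infimum is over protocols that respect the budgets on $\mathcal B_{1/2}(P)$. They may depend on $P$. Section IV treats learning, without this knowledge.

Information is measured in bits. We write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$, and $c,C$ denote positive universal constants.

### B. Quantization

Let $X\sim P$ and $\sigma^2=\mathbb E\|X-\mathbb EX\|^2<\infty$. Define

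$$D(r)=\min\{\mathbb E\|X-Y\|^2:I(X;Y)\le r\},\qquad \lambda_j=D(j-1)-D(j).$$

It is classical that the minimum is attained, that $D$ is convex and nonincreasing, and that

$$D(0)=\sigma^2,\qquad D(r)\le\sigma^24^{-r/d}.\tag{1}$$

Hence $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\sum_j\sqrt{\lambda_j}<\infty$.

The strong functional representation lemma [14] states that any pair $(X,Y)$ with finite mutual information $I$ can be realized as $Y=g(X,S)$, with $S$ independent of $X$ and $H(Y|S)\le I+\log_2(I+1)+4$. So for every integer $R\ge1$ there is a *rate-$R$ quantizer* $Y=g(X,S)$ with

$$\mathbb E\|X-Y\|^2\le D(R),\qquad H(Y|S)\le6R.\tag{2}$$

Given the seed $S$, it has a prefix-free encoding of expected length at most $7R$.

### C. Algorithm Description

Assign to client $i$ a random *depth* $K_i\in\{0,1,2,\dots\}$. Define

$$\Psi=\Psi(P;b_1,\dots,b_n)=\min\Big\{\sum_{j\ge1}\frac{\lambda_j}{N_j}:\ N_j=\sum_{i=1}^n\Pr(K_i\ge j),\ \ \mathbb EK_i\le b_i\Big\},\tag{3}$$

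with $0/0=0$. Theorem 2 exhibits a minimizer. Summation by parts gives

$$\sum_{j\ge1}\frac{\lambda_j}{N_j}=\sum_{j\ge0}D(j)\Big(\frac1{N_{j+1}}-\frac1{N_j}\Big),\qquad \frac1{N_0}:=0,\tag{4}$$

where terms with $D(j)=0$ are omitted. In particular, $\Psi$ is monotone in $D$.

Let $r_{-1}=0$ and $r_k=2^k$ for $k\ge0$. *Layer* $k$ is the output $Y_k$ of a rate-$r_k$ quantizer. The layers use independent seeds, collected in $S$. Put

$$\hat X_{-1}=\mathbb E_PX,\qquad \hat X_k=\mathbb E_P[X\mid S,Y_0,\dots,Y_k],\qquad\Delta_k=\hat X_k-\hat X_{k-1}.$$

This code does not depend on the budgets.

**Algorithm 1: FEDLQ (layered quantization), one round**

1. Fix a minimizer of (3).
2. Independently for each client $i$, use the public seed to draw $S$, the depth $K_i$, and a coin that activates the client with probability $1/42$.
3. An active client sends every layer $k$ with $r_{k-1}<K_i$.
4. The server outputs
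$$\mathbb E_PX+\sum_k\frac{42}{N_{r_{k-1}+1}}\sum_{i\text{ sent layer }k}\Delta_k^{(i)} .$$

The constant 42 pays for coding overhead and has not been optimized.

**Lemma 1** *Suppose FEDLQ is designed for $P$ and the samples have law $P'\le\Lambda P$. Then client $i$ sends at most $\frac23\Lambda b_i$ bits in expectation. The output has mean $\mathbb E_{P'}X$ and mean squared error at most $42\Lambda\Psi$.*

*Proof:* First take $P'=P$. The layers with $r_{k-1}<K_i$ have total expected length at most $28K_i$, and $28/42=2/3$.

The $\Delta_k$ are orthogonal martingale differences. By (1) and (2), they sum to $X-\mathbb E_PX$ in $L^2$, and

$$\sum_{l\ge k}\|\Delta_l\|_2^2=\|X-\hat X_{k-1}\|_2^2\le D(r_{k-1})=\sum_{j>r_{k-1}}\lambda_j .$$

If $N_{r_{k-1}+1}=0$, the right side vanishes, so such layers can be ignored.

Let $Z_i$ be the contribution of client $i$ to the output. The weights $1/N_j$ are nondecreasing, so summation by parts gives

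$$\sum_i\|Z_i\|_2^2=42\sum_k\frac{\|\Delta_k\|_2^2}{N_{r_{k-1}+1}}\le42\sum_k\sum_{r_{k-1}<j\le r_k}\frac{\lambda_j}{N_{r_{k-1}+1}}\le42\Psi .$$

The weight of each layer is the reciprocal of its expected number of senders. Therefore $\sum_i\mathbb E[Z_i|X_i=x]=x-\mathbb E_PX$ for $P$-almost every $x$.

This identity gives unbiasedness under $P'$. Expected lengths and second moments grow by at most a factor $\Lambda$, and the $Z_i$ are independent. ∎

## III. CONVERGENCE ANALYSIS

The converse needs one condition on the updates.

**Assumption 1** *We have $\sigma>0$, and the kurtosis $\kappa=\mathbb E\|X-\mathbb EX\|^4/\sigma^4$ is finite.*

No density, symmetry or independence of coordinates is required.

**Theorem 1** *Under Assumption 1, for all $d,n,T\ge1$ and all budgets,*

$$\frac{c\,\Psi}{T+d^2(d+\kappa)/n}\ \le\ \mathcal R_T(P)\ \le\ \frac{63\,\Psi}{T}.$$

*In particular, $\mathcal R_T(P)$ equals $\Psi/T$ up to universal constants whenever $nT\ge d^2(d+\kappa)$.*

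The upper bound follows by averaging $T$ rounds of FEDLQ and using Lemma 1 with $\Lambda=3/2$. The lower bound is proved in the Appendix.

**Remark 1** The depths with $\Pr(K_i\ge j)=\frac12\min(1,b_i/d)\,2^{-j/d}$ are feasible. By (1), $\sum_j\lambda_j2^{j/d}\le\sum_{k\ge0}2^{k+1}D(kd)\le4\sigma^2$. Hence

$$\Psi\le\frac{8\sigma^2}{\sum_i\min(1,b_i/d)}.\tag{5}$$

This is the order of the FEDHQ variance $\sigma^2/\sum_i(1+q_i)^{-1}$ for generic quantizers, for which $1+q_i\asymp\max(1,d/b_i)$. Section V shows how much smaller $\Psi$ can be.

We next solve (3). Let $\beta=\max_ib_i$ and

$$n_j=\#\{i:b_i\ge j\},\qquad C_k=\sum_{j\le k}n_j=\sum_i\min(b_i,k),\qquad A_k=\sum_{j\le k}\sqrt{\lambda_j}.$$

Take the least concave majorant of the points $(C_k,A_k)$ for $0\le k<\beta$, together with $(C_\beta,A_\infty)$. Let $u_j$ be its slope on $[C_{j-1},C_j]$, and put $u_j=u_\beta$ for $j>\beta$.

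**Theorem 2** *The minimum in (3) is attained at $N_j=\sqrt{\lambda_j}/u_j$, and*

$$\Psi=\sum_ju_j\sqrt{\lambda_j}=\sum_jn_ju_j^2.\tag{6}$$

*Proof:* Split the indices into maximal intervals on which $u_j$ is constant. On each interval $\sum\sqrt{\lambda_j}=\sum n_ju_j$, and on each initial segment of an interval the same holds with $\le$. This proves the second equality in (6).

The function $U(r)=\int_0^ru_{\lceil s\rceil}^2\,ds$ is concave and nondecreasing. For feasible depths, Jensen's inequality gives

$$\sum_jN_ju_j^2=\sum_i\mathbb EU(K_i)\le\sum_iU(b_i)=\sum_jn_ju_j^2.$$

By Cauchy–Schwarz,

$$\sum_j\frac{\lambda_j}{N_j}\ge\frac{\big(\sum_ju_j\sqrt{\lambda_j}\big)^2}{\sum_jn_ju_j^2}.\tag{7}$$

This step is valid for any nonzero, nonincreasing, nonnegative sequence in place of $u$.

The proposed $N_j$ give equality in (7), so it remains to realize them by depths. They satisfy $\sum_{j\le k}N_j\le C_k$ for all $k$, and they are nonincreasing within each interval. If an interval ends at $t$, the partial-sum relations give $N_t\ge n_t\ge n_{t+1}\ge N_{t+1}$. So $\Pr(K\ge j)=N_j/n$ defines a random variable $K$.

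Let $B$ be the budget of a uniformly random client. Then $\mathbb E\min(K,k)\le\mathbb E\min(B,k)$ for all $k$, so $K$ is below $B$ in the increasing concave order. By Strassen's theorem [15], this order implies a coupling with $\mathbb E[K|B]\le B$. Give $K_i$ the law of $K$ conditioned on $B=b_i$. ∎

**Remark 2** Suppose the clients form groups $g$ with unrelated laws $P_g$, and the target is $\sum_gw_g\mathbb E_{P_g}X$. Running FEDLQ in each group gives error at most $63\sum_gw_g^2\Psi_g/T$. In Appendix C, perturb group $g$ by $w_g\phi_g$. This multiplies its contributions to both $\operatorname{div}\psi$ and the bound (14) by $w_g^2$. Hence $\sum_gw_g^2\Psi_g/T$ is the optimal order for large $T$.

**Remark 3** The lower bound also applies to *fixed-length* protocols, in which no device of client $i$ may ever exceed $b_i$ bits. For these it is not always tight. For the uniform law on the standard basis and $b_i=1$, we have $\Psi\le\lceil\log_2d\rceil/n$, while the fixed-length risk has order $d/(nT)$ for large $T$ [3]. For log-concave laws, however, fixed lengths suffice.

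**Corollary 1** *Let $P$ be log-concave, with covariance eigenvalues $s_1\ge\dots\ge s_d>0$. Let $\Psi^\Sigma$ be (3) with $s_j$ in place of $\lambda_j$, where $s_j=0$ for $j>d$. If $nT\ge d^3$, the optimal risk is $\Psi^\Sigma/T$ up to universal constants, for both average-length and fixed-length budgets.*

*Proof:* Log-concave moment comparison gives $\kappa\le C$. By Theorem 1 and (4), the lower bound follows if $D(k)\ge c\sum_{j>k}s_j$ for $1\le k<d$.

The slicing theorem [16] states that a log-concave density on $\mathbb R^m$ with identity covariance is at most $C^m$. By the Shannon lower bound, describing $m$ principal coordinates of variance at least $s$ with at most $m$ bits therefore leaves error at least $cms$. Apply this to the coordinate blocks $(0,k],(k,2k],(2k,4k],\dots$ contained in $[1,d]$. Summing gives

$$D(k)\ge c\sum_{l\ge0:\,2^lk\le d}2^lk\,s_{2^lk}\ge c\sum_{j>k}s_j.$$

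For the upper bound, take depths optimal for $\Psi^\Sigma$. Client $i$ publicly selects at most $b_i$ principal coordinates, including coordinate $j$ with probability $\Pr(K_i\ge j)$. This is possible because these probabilities sum to at most $b_i$.

For a selected coordinate with standardized value $y$, it sends $\mathbf 1\{y>\tau\}$, where $\tau$ is public with standard Cauchy density $g$. The estimate $(\mathbf 1\{y>\tau\}-\mathbf 1\{0>\tau\})/g(\tau)$ has mean $y$ and second moment $\pi(|y|+|y|^3/3)$. The expectation of this second moment is at most $C$ throughout $\mathcal B_{1/2}(P)$. Undoing the standardization and weighting coordinate $j$ by $1/N_j$ gives an unbiased estimate with error at most $C\sum_js_j/N_j$ per round. ∎

## IV. THE FEDLQ+ ALGORITHM

FEDLQ needs a code matched to the updates. We now learn that code from one-bit messages while solving

$$\min_{x\in\mathbb R^d}f(x)=\mathbb E_{\xi\sim P}F(x;\xi).$$

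Each device holds one sample $\xi$, and its messages may be arbitrary functions of it.

**Assumption 2** *For known $\mu,L>0$ and every $\xi$, the Hessian of $F(\cdot;\xi)$ is $L$-Lipschitz and lies between $\mu I$ and $LI$, and $\|\nabla F(0;\xi)\|\le L$.*

The minimizer $x^*(P)$ then lies in the ball of radius $L/\mu$. The relevant update is the Newton step at the optimum,

$$X=-\nabla^2f(x^*)^{-1}\nabla F(x^*;\xi).\tag{8}$$

In this section $\Psi$ is computed from the law of (8).

To *query* the mean of a bounded scalar statistic, client 1 sends an unbiased one-bit rounding of it in each of $\lceil T^{3/4}\rceil$ rounds, and the server averages. Let $\delta=T^{-1/3}$. The algorithm follows the classical one-step estimator.

**Algorithm 2: FEDLQ+**

1. Run $\lceil\log^2T\rceil$ steps of projected gradient descent on the ball, with step size $1/L$ and queried gradients. Call the result $\bar x$.
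2. Query $\nabla^2f(\bar x)$ and project the answer onto $\{A:\mu I\preceq A\preceq LI\}$, obtaining $\hat H$.
3. Let $\tilde X$ be the unbiased stochastic rounding of $-\hat H^{-1}\nabla F(\bar x;\xi)$ to a grid of spacing $1/\log T$. It lies in a known bounded set of $m=O(\log^dT)$ points.
4. Query the probability of each point. Add $\delta$ to each answer and normalize, obtaining $\hat p$.
5. In all remaining rounds, apply FEDLQ designed for $\hat p$ to $\tilde X$. Output $\bar x$ plus the average of the results.

**Theorem 3** *Under Assumption 2, FEDLQ+ respects the budgets under every law once $T$ is large enough. For every $P$,*

$$\lim_{\epsilon\downarrow0}\limsup_{T\to\infty}\ T\sup_{P'\in\mathcal B_\epsilon(P)}\mathbb E\|\hat x-x^*(P')\|^2\le42\,\Psi .$$

*Conversely, for every $\epsilon>0$, every sequence of protocols respecting the budgets on $\mathcal B_\epsilon(P)$ satisfies*

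$$\liminf_{T\to\infty}\ T\sup_{P'\in\mathcal B_\epsilon(P)}\mathbb E\|\hat x-x^*(P')\|^2\ge c\,\Psi .$$

*Proof:* The converse is in the Appendix. For the upper bound, implied constants may depend on $d,\mu,L$ and the budgets.

*Semicontinuity.* We first show that $\Psi$ is upper semicontinuous in the Wasserstein distance $W_2$. Coupling and data processing give $|\sqrt{D_Q(j)}-\sqrt{D_{Q'}(j)}|\le W_2(Q,Q')$.

Mix the optimal depths for $Q$, with probability $\eta$, with the depths of Remark 1. The objective at $Q$ grows by at most $1/(1-\eta)$, and now $1/N_j=O(2^{j/d}/\eta)$. By (1), dominated convergence applies to (4) as $Q'\to Q$. Letting $\eta\to0$ proves the claim.

*The pilot.* Steps 1–4 use $o(T)$ rounds and bits. By Hoeffding's inequality, all queries are accurate to $\delta$ outside an event of probability $\exp(-\Omega(T^{1/12}))$, uniformly in the true law.

Suppose they are accurate. An exact gradient step contracts by $1-\mu/L$, so $\|\bar x-x^*\|=O(\delta)$. Let $\bar H$ be the average of $\nabla^2f$ over the segment from $x^*$ to $\bar x$. Then

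$$\bar x-\hat H^{-1}\nabla f(\bar x)-x^*=\hat H^{-1}(\hat H-\bar H)(\bar x-x^*)=O(\delta^2).$$

Also, the true law $p$ of $\tilde X$ satisfies $p\le(1+2m\delta)\hat p$.

*The remaining rounds.* Condition on an accurate pilot. By Lemma 1, client $i$ sends at most $(\frac23+o(1))b_iT$ further bits in expectation. The error is at most

$$O(\delta^4)+(42+o(1))\,\Psi(\hat p)/T,$$

and $\delta^4=o(1/T)$.

For any pilot we have $p\le(2m/\delta)\hat p$. By Lemma 1 and (5), conditional expected lengths and errors are thus always polynomially bounded in $T$. Inaccurate pilots therefore contribute $o(1/T)$ to both. This proves the budget claim.

Finally, let the true law be $P_T\in\mathcal B_{\epsilon_T}(P)$ with $\epsilon_T\to0$. Uniformly over accurate pilots, $\bar x$ and $\hat H$ converge to the minimizer and Hessian under $P$. The grid spacing and the total variation distance between $p$ and $\hat p$ tend to zero, and all supports are uniformly bounded. So $\hat p$ converges in $W_2$ to the law of (8), and $\limsup\Psi(\hat p)\le\Psi$. The sequence $P_T$ was arbitrary, which proves the bound. ∎

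## V. COMPARISON WITH WEIGHTED AVERAGING

FEDAVG, FEDHQ and the bit-proportional rule of [1] all output $\sum_ip_iQ_i(X_i)$, with fixed weights summing to one and quantizers satisfying $\mathbb E[Q_i(X)|X]=X$. Let $V$ be the infimum of the mean squared error of such a rule at $P$. The infimum is over all weights and all independent unbiased quantizers of expected length at most $b_i$, including quantizers designed for $P$.

### A. The Worst-Case Loss

**Theorem 4** *Let $\rho=\max_ib_i/\min_ib_i$. Then $V\le42\sqrt\rho\,\Psi$ for every $P$. Conversely, for every power of two $d\ge32$, there is an instance with $\rho=1+d/\log_2(2d)$ and $V\ge\sqrt\rho\,\Psi/10$. This lower bound also holds for matrix weights summing to the identity.*

*Proof:* Let $v(b)$ be the reciprocal of the optimal value in (3) for one client with real budget $b>0$. It is nondecreasing. Setting the depth to zero with probability $1-t$ shows that $v(tb)\ge tv(b)$ for $t\le1$. With one client, FEDLQ is an unbiased quantizer, so inverse-variance weights give $V\le42/\sum_iv(b_i)$.

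Let $b_*=(\min_ib_i\cdot\max_ib_i)^{1/2}$ and $M=\sum_i\max(1,b_i/b_*)$. For optimal $N_j$, the depth defined by $\Pr(K\ge j)=N_j/M$ has mean at most $b_*$. Hence $v(b_*)\ge1/(M\Psi)$. Moreover,

$$v(b_i)\ge\min(1,b_i/b_*)\,v(b_*)\ge\rho^{-1/2}\max(1,b_i/b_*)\,v(b_*).$$

Summing over $i$ proves the first claim.

For the second, put $b=\log_2(2d)$ and $k=\lfloor\sqrt{d/b}\rfloor\ge2$. Let

$$X=\sqrt{kd}\,\zeta+\varepsilon,$$

where $\zeta$ is uniform on the $2d$ signed basis vectors and $\varepsilon$ is independent and uniform on $\{\pm1\}^d$. Both are functions of $X$. Client 0 has $b+d$ bits, and $k$ further clients have $b$ bits each. Since $\sigma^2=(k+1)d$, $D(b)\le d$ and $D(b+d)=0$, the depths $K_i=b_i$ give $\Psi\le2d$.

Now consider matrix weights $W_i$, and let $V_i=\|W_iQ_i(X)\|_2^2$. The error is $\sum_iV_i$. Since $X$ has covariance $(k+1)I$, Jensen's inequality gives $V_0\ge k(\operatorname{tr}W_0)^2/d$. For a coarse client, inequality (9) of the Appendix gives

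$$\operatorname{tr}W_i=\mathbb E\langle W_iQ_i(X),\varepsilon\rangle\le\sqrt{3bV_i/2}.$$

The traces sum to $d$, so Cauchy–Schwarz yields

$$d^2\le\Big(\frac dk+\frac{3bk}2\Big)\sum_iV_i\le\frac{5d}{2k}\sum_iV_i .$$

Thus $\sum_iV_i\ge2kd/5\ge k\Psi/5$. Finally, $\rho\le1+(k+1)^2\le4k^2$. ∎

In this instance a fixed-length scheme already achieves error $2d$: every client sends $\zeta$, and client 0 also sends $\varepsilon$. So weighted averaging is order-optimal for comparable budgets, but can lose a factor of order $\sqrt{d/\log d}$ for widely spread ones.

### B. Power-Law Spectra

Take Gaussian updates with $s_j=j^{-a}$ and $1<a<2$. Let $n_c$ clients have one bit and $n_f$ clients have $d$ bits, where $n_f\le n_c\le dn_f$. With constants depending only on $a$,

$$\Psi^\Sigma\asymp\frac1{n_c^{\,a-1}\,n_f^{\,2-a}}.$$

To see this, let $k=\lfloor n_c/n_f\rfloor$. Inequality (7) with $u_j=\mathbf 1\{j\le k\}$ gives a lower bound of order $k^{2-a}/n_c$. For the upper bound, give the fine clients depth $d$, and give the coarse clients depths of mean one with $\Pr(K_i\ge j)\propto j^{-a/2}\mathbf 1\{j\le k\}$. The objective is then $O(k^{2-a}/n_c+k^{1-a}/n_f)$.

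The effective number of clients is therefore a weighted geometric mean of the two populations.

## VI. CONCLUSION

Up to universal constants, the distortion-rate function of the updates determines what any mix of average bit budgets can achieve, both in aggregation and asymptotically in strongly convex learning. Weights on the layers of one code attain this limit, while fixed weights on clients can miss it by a factor of order $\sqrt\rho$.

The results are information-theoretic: the general codes need not be efficiently computable, and FEDLQ+ may need very many rounds to learn them. An explicit formula for fixed-length budgets and arbitrary distributions remains open.

## APPENDIX: PROOF OF THE LOWER BOUNDS

We may assume $\mathbb EX=0$. We use the following standard consequence of the Donsker–Varadhan formula. If $\mathbb Ee^{\langle v,G\rangle}\le e^{\|v\|^2/2}$ for all $v$, then for every random variable $M$,

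$$\|\mathbb E[G|M]\|_2^2\le2\ln2\cdot I(G;M)\le\tfrac32I(G;M).\tag{9}$$

Indeed, $\langle v,\mathbb E[G|M]\rangle-\|v\|^2/2$ is at most the divergence, in nats, of the conditional law of $G$ from its marginal. Maximize over $v$ and average.

### A. One Rate

The first step correlates $X$ with a Gaussian vector through a bottleneck of $O(R)$ bits. It is a conditional, fixed-marginal version of the area argument in [13].

**Lemma 2** *For every integer $R\ge1$ there is a Markov chain $X-W-G$ with $G\sim N(0,I_d)$ such that*

$$I(X;W)\le6R,\qquad I(G;W)\le6R,\qquad\mathbb E\langle X,G\rangle\ge\frac13\sum_{j=2}^R\sqrt{\lambda_j}.$$

*Proof:* If the sum is zero, take $W$ constant and $G$ independent of $X$. Otherwise take the quantizer (2) and put $Z=\mathbb E[X|S,Y]$. Then $\|X-Z\|_2^2\le D(R)$ and $H(Z|S)\le6R$.

Let $G'$ be a standard Gaussian independent of $(X,S)$. Define

$$O_t=tZ+G',\qquad m(t)=\|Z-\mathbb E[Z|S,O_t]\|_2^2,\qquad r(t)=I(Z;O_t|S).$$

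The function $m$ is nonincreasing.

*Step 1: the area under $m$.* The estimate $\mathbb E[Z|S,O_t]$ carries at most $r(t)$ bits about $X$. Its error for $X$ is $\|X-Z\|_2^2+m(t)$. Hence $m(t)\ge(D(r(t))-D(R))_+$. With $k=\lceil r(t)\rceil$, this gives

$$m(t)+\frac{r(t)}{t^2}\ge\sum_{j=k+1}^R\lambda_j+\frac{(k-1)_+}{t^2}\ge\sum_{j=2}^R\min(\lambda_j,t^{-2}).$$

The I-MMSE identity [17], applied given $S$, states that $r(t)\ln2=\int_0^ts\,m(s)\,ds$. So $\int_0^\infty r(t)t^{-2}dt=(\ln2)^{-1}\int_0^\infty m(t)\,dt$. Also $\int_0^\infty\min(\lambda,t^{-2})dt=2\sqrt\lambda$. Integrating the last display and using $1+1/\ln2\le5/2$, we obtain

$$\int_0^\infty m(t)\,dt\ge\frac45\sum_{j=2}^R\sqrt{\lambda_j}.\tag{10}$$

*Step 2: from area to correlation.* Define

$$\Phi(t)=\sup\mathbb E\Big[\langle G',Z'\rangle-\frac t2\|Z'-Z\|^2\Big].$$

The supremum is over all $Z'$, on extensions of the probability space, such that $(S,Z')$ has the law of $(S,Z)$. Taking $Z'=Z$ shows that $\Phi(t)\ge0$.

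The objective equals $\mathbb E\langle O_t,Z'\rangle-t\|Z\|_2^2$. Hence neither the objective nor the constraint changes if $Z'$ is redrawn from its conditional law given $(S,O_t)$. After redrawing, $Z'$ is a randomized estimate of $Z$ from $(S,O_t)$, so $\|Z'-Z\|_2^2\ge m(t)$.

Evaluating such near-maximizers at $s<t$ gives $\Phi(s)\ge\Phi(t)+\frac{t-s}2m(t)$. Sum this over a grid and let the mesh tend to zero. With (10),

$$\Phi(0)\ge\frac12\int_0^\infty m(t)\,dt\ge\frac25\sum_{j=2}^R\sqrt{\lambda_j}.$$

*Step 3: the chain.* Since $2/5>1/3$, there is a joint law of $(S,Z,G)$ that preserves the law of $(S,Z)$, makes $G$ standard Gaussian and independent of $S$, and has $\mathbb E\langle Z,G\rangle\ge\frac13\sum_{j=2}^R\sqrt{\lambda_j}$.

Put $W=(S,Z)$, and make $G$ and $X$ conditionally independent given $W$. Then $\mathbb E\langle X,G\rangle=\mathbb E\langle Z,G\rangle$. Each of $X$ and $G$ is independent of $S$, so each has mutual information at most $H(Z|S)\le6R$ with $W$. ∎

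### B. All Rates at Once

Let $u_j$ and $U$ be as in Theorem 2 and its proof, and put $\Gamma(r)=500\,U(r)+125\,u_1^2$. This function is concave, nonnegative and nondecreasing. Since $b_i\ge1$, (6) gives

$$nu_1^2\le\Psi,\qquad\sum_i\Gamma(b_i)\le625\,\Psi.\tag{11}$$

**Lemma 3** *Under Assumption 1 there is a mean-zero function $\phi=\phi(X)\in\mathbb R^d$ such that:*

*(a) $\mathbb E\langle X,\phi\rangle\ge\Psi/2$;*

*(b) $\|\mathbb E[\phi|M]\|_2^2\le\Gamma(r)$ whenever $I(X;M)\le r$;*

*(c) $\|\phi\|\le49\,u_1\sqrt{d+\kappa}$ everywhere.*

*Proof:* *Step 1: construction.* By (6), choose $J$ with $\sum_{j\le J}u_j\sqrt{\lambda_j}\ge\Psi/2$. For $l\ge0$, put

$$\alpha_l=2^{-l}u_1,\qquad R_l=\#\{j\le J:u_j\ge\alpha_l\}\ge1.$$

Summing geometric series gives $\sum_{l:R_l\ge j}\alpha_l\ge u_j$ for $j\le J$, and $\sum_{l:R_l\ge j}\alpha_l^2\le\frac43u_j^2$ for all $j$. The latter implies

$$\sum_l\alpha_l^2\min(R_l,r)\le\tfrac43U(r).\tag{12}$$

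Take $(W_l,G_l)$ from Lemma 2 at rate $R_l$, with the pairs conditionally independent given $X$. Define

$$\phi_0=3\sum_l\alpha_l\,\mathbb E[G_l|X].$$

The series converges in $L^2$, and Lemma 2 gives $\mathbb E\langle X,\phi_0\rangle\ge\sum_{j=2}^Ju_j\sqrt{\lambda_j}$.

*Step 2: different rates are nearly orthogonal.* Let $V_l=\mathbb E[G_l|W_l]$. By (9), $\|V_l\|_2^2\le9R_l$. For $l<l'$, the Markov chain $W_l-X-W_{l'}-G_{l'}$ gives $I(G_{l'};W_l)\le6R_l$. Using (9) again,

$$\mathbb E\langle V_l,V_{l'}\rangle=\mathbb E\langle V_l,G_{l'}\rangle=\mathbb E\langle V_l,\mathbb E[G_{l'}|W_l]\rangle\le9R_l.\tag{13}$$

Only the smaller rate appears. This is where both information bounds of Lemma 2 are used, and it prevents a logarithmic loss.

*Step 3: what a message can reveal.* Let $I(X;M)\le r$. We may take $M$ conditionally independent of all the pairs given $X$. Then $\mathbb E[\phi_0|M]=3\sum_l\alpha_l\mathbb E[G_l|M]$ and $\mathbb E[G_l|M]=\mathbb E[V_l|M]$.

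For the terms with $R_l\le r$, Jensen's inequality and (13) give

$$\Big\|\sum_{R_l\le r}\alpha_l\mathbb E[G_l|M]\Big\|_2^2\le\Big\|\sum_{R_l\le r}\alpha_lV_l\Big\|_2^2\le27\sum_{R_l\le r}\alpha_l^2R_l.$$

The other terms, if any, form a tail $l\ge l_0$. Since $I(G_l;M)\le r$, the triangle inequality and (9) give

$$\Big\|\sum_{l\ge l_0}\alpha_l\mathbb E[G_l|M]\Big\|_2^2\le(2\alpha_{l_0})^2\cdot\tfrac32r=6\alpha_{l_0}^2r.$$

Combining the two parts by Cauchy–Schwarz and (12),

$$\|\mathbb E[\phi_0|M]\|_2^2\le9\cdot(27+6)\cdot\tfrac43U(r)\le400\,U(r).$$

*Step 4: the first bit and truncation.* Let $\phi_1=\phi_0+3u_1X/\sigma$. Project $\phi_1$ onto the ball of radius $6u_1(\sqrt d+3)+3u_1\sqrt\kappa$, and subtract the mean. Call the result $\phi$. Its norm is at most twice that radius, which gives (c).

The vector $\phi_0/(6u_1)$ is a convex combination of conditional expectations of standard Gaussians. By Jensen's inequality and Gaussian concentration,

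$$\mathbb E\Big(\frac{\|\phi_0\|}{6u_1}-\sqrt d-3\Big)_+^2\le\int_0^\infty2se^{-(3+s)^2/2}ds\le2e^{-9/2}\le\frac1{36}.$$

Also $(y-\sqrt\kappa)_+\le y^2/(4\sqrt\kappa)$, so $\mathbb E(\|X\|/\sigma-\sqrt\kappa)_+^2\le1/16$. The projection thus moves $\phi_1$ by at most $u_1+\frac34u_1$ in $L^2$. Centering does not increase this distance, so $\|\phi-\phi_1\|_2\le2u_1$.

It follows that $\mathbb E\langle X,\phi\rangle\ge\mathbb E\langle X,\phi_0\rangle+u_1\sigma$. Since $\sigma\ge\sqrt{\lambda_1}$, this proves (a). Finally, $\|\mathbb E[\phi|M]\|_2\le20\sqrt{U(r)}+5u_1$, whose square is at most $\Gamma(r)$. This proves (b). ∎

### C. Arbitrary Protocols

Write $\xi$ for a device's sample and $X=X(\xi)$, which covers both aggregation and (8). Perturb the sample law to

$$P_\theta=(1+\langle\theta,\phi(X)\rangle)P,\qquad\theta\in[-h,h]^d,\qquad 0<h\le h_0:=\big(98\,u_1\sqrt{d(d+\kappa)}\big)^{-1}.$$

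By Lemma 3(c), $|\langle\theta,\phi\rangle|\le1/2$. Fix a protocol that respects the budgets under these laws, and let $\Pi$ consist of the seed and the final board.

*Fisher information.* Given the seed and the samples, the probability of a board is a product $\prod_va_v(\Pi,\xi_v)$ over devices $v$. Temporarily give each device its own parameter $\theta_v$. Relative to its law at zero, $\Pi$ has density

$$\prod_v\big(1+\langle\theta_v,g_v(\Pi)\rangle\big),\qquad g_v=\frac{\mathbb E_P[a_v\phi]}{\mathbb E_P[a_v]},$$

where the expectations are over $\xi_v$ only.

At a common parameter $\theta$, the score is $\sum_vs_v$ with $s_v=g_v/(1+\langle\theta,g_v\rangle)$. The density integrates to one for all $(\theta_v)$. Differentiating this identity in $\theta_v$ and $\theta_w$ gives $\mathbb E_\theta\langle s_v,s_w\rangle=0$ for $v\ne w$.

Let $\mathbb E^{(v)}$ denote expectation when device $v$ samples from $P$ and all others sample from $P_\theta$. Then

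$$\mathbb E_\theta\|s_v\|^2\le2\,\mathbb E^{(v)}\|g_v\|^2,\qquad g_v=\mathbb E^{(v)}[\phi(X_v)|\Pi].$$

The samples remain independent given the seed and any partial board. So in the chain rule for $I(\xi_v;\Pi)$, bits written by other devices contribute nothing, and each bit written by $v$ contributes at most one. If $v$ writes $B_v$ bits, then under $\mathbb E^{(v)}$,

$$I(X_v;\Pi)\le\mathbb E^{(v)}B_v\le2\,\mathbb E_\theta B_v .$$

Lemma 3(b), the concavity of $\Gamma$ and (11) now bound the trace of the Fisher information:

$$\sum_v\mathbb E_\theta\|s_v\|^2\le2\sum_v\Gamma(2\mathbb E_\theta B_v)\le4T\sum_i\Gamma(b_i)\le2500\,T\Psi.\tag{14}$$

*The risk.* Use the prior $\prod_jh^{-1}\cos^2(\pi\theta_j/2h)$, whose Fisher information has trace $\pi^2d/h^2$. For a continuously differentiable target $\psi(\theta)$, the multivariate van Trees inequality [18] bounds the Bayes risk below by the squared prior mean of $\operatorname{div}\psi$, divided by the sum of the prior's information trace and the mean information trace of the observation. So if $\operatorname{div}\psi\ge\gamma\ge0$ on the cube,

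$$\sup_\theta\mathbb E_\theta\|\hat x-\psi(\theta)\|^2\ge\frac{\gamma^2}{2500\,T\Psi+\pi^2d/h^2}.\tag{15}$$

*Proof of the lower bound in Theorem 1:* Take $\psi(\theta)=\mathbb E_{P_\theta}X$ and $h=h_0$. Then $\operatorname{div}\psi=\mathbb E\langle X,\phi\rangle\ge\Psi/2$. By (11),

$$\pi^2d/h_0^2\le10^5\,d^2(d+\kappa)\,\Psi/n.$$

Substituting into (15) gives the claim. ∎

*Proof of the lower bound in Theorem 3:* The claim is trivial if $X=0$ almost surely. Otherwise $X$ is bounded and satisfies Assumption 1.

Take $\psi(\theta)=x^*(P_\theta)$, the solution of $\mathbb E_P[(1+\langle\theta,\phi\rangle)\nabla F(x;\xi)]=0$. By the implicit function theorem, $\psi$ is continuously differentiable, and its Jacobian at zero is $\mathbb E[X\phi^\top]$. Fix $h\le h_0$ so small that $P_\theta\in\mathcal B_\epsilon(P)$ and $\operatorname{div}\psi\ge\Psi/3$ on the cube. Multiply (15) by $T$ and let $T\to\infty$. ∎
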